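# Multi-Party Purity Distillation: The Deficit of a Pure State Can Exceed Its Relative Entropy of Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much local purity $k$ parties can distill from many copies of a shared pure state. The parties may borrow pure ancillas and may use dephasing channels in all directions, at any rate and for any finite number of rounds. The purity per copy that they cannot recover is the deficit. For two parties it equals the relative entropy of entanglement, and Horodecki *et al.* asked whether this remains true for more parties. We show that it does not. For every entangled Dicke state of three or more qubits, including the three-qubit W state, the deficit is strictly larger than the relative entropy of entanglement. This bound holds with an exponential strong converse, although the gap is not explicit. We also give explicit $k$-qubit pure states whose relative entropy of entanglement is at most one bit and whose deficit is at least $(1-o(1))\ln k/\ln\ln k$ bits as $k\to\infty$. Both converses rest on a potential, built from Lieb's concavity theorem, that no round of a protocol can increase.

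## I. Introduction

A qubit in a known pure state can be used to draw work from a heat bath, so local purity is a resource. Oppenheim *et al.* [1] asked how much of it separated parties can extract from a shared state when they communicate only through dephasing channels. The shortfall, relative to one party holding the whole state, is the *deficit*. For a bipartite pure state the asymptotic deficit is the entropy of entanglement, and for the GHZ state it is one bit [2].

Horodecki *et al.* [3] proved that the relative entropy of entanglement $E_R$ bounds the deficit from below. They found equality for multipartite states that have a Schmidt decomposition, and they also studied the W state. They left open whether the deficit of every multipartite pure state equals $E_R$, either for one copy or after regularization. A positive answer would give $E_R$ a thermodynamic meaning for any number of parties.

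Most later work restricts the communication. Devetak [4] solved the bipartite one-way problem with borrowed ancillas, and Krovi and Devetak [5] added a rate constraint. One-shot versions appear in [6]. Atif and Pradhan [7] introduced a three-party problem with two rate-limited senders, and gave an inner bound but no converse.

For single copies, Parashar and Rana [8] observed that the separable state closest to the W state is not classical. Yada *et al.* evaluated a deficit for non-adaptive measurements [9] and bounded LOCC work extraction by the geometric measure [10], which never exceeds $E_R$. None of these results excludes an interactive many-copy protocol that attains $E_R$. To our knowledge, no pure state was known whose asymptotic deficit exceeds the regularized quantity $E_R^\infty$.

Our contributions are two converses that hold for collective operations, catalysts and unrestricted interaction.

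- Every entangled Dicke state on $k\ge3$ qubits has deficit strictly above $E_R=E_R^\infty$ (Theorem 1). This answers both forms of the question of [3] in the negative, already for three qubits.
- No constant multiple of $E_R$ bounds the deficit of pure states for all $k$ (Theorem 2). For the states that show this, we determine the deficit up to a factor $O(\log\log k)$.

There are two main difficulties. The first is that the number of rounds is unbounded. The usual remedy is to keep only the fact that the final test is a separable operator, but this cannot give more than $E_R^\infty$. Instead, we map all the parties' operators into one common space and take the trace exponential of the sum of their logarithms. Lieb's theorem [11] makes this quantity concave in each party separately, which is enough because only one party acts at a time (Lemma 2). Tropp [12] used Lieb's theorem in a similar way for matrix martingales, and a potential on LOCC trees is used for another purpose in [13].

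The second difficulty is that a party's measurement vector may be entangled across the copies. We must show that nearly optimal vectors of different parties agree with one another. We prove this with swap operators and analytic continuation (Propositions 1 and 2). The use of partial swaps is inspired by the product test [14] and by the swap norm of [15]. Adding a little noise before taking a logarithm is an idea from the converse method of [16].

## II. Preliminaries

**Notation:** Logarithms are natural, and $\mathcal H=(\mathbb C^2)^{\otimes n}$. For a vector $\phi\in\mathcal H$, not necessarily normalized, we write $[\phi]=|\phi\rangle\langle\phi|$. Its reduction to the qubits in $S\subseteq\{1,\dots,n\}$ is $\phi_S$. On two qubits, $\mathsf{Sw}$ is the swap and $P_\pm=(I\pm\mathsf{Sw})/2$. On $\mathcal H\otimes\mathcal H$, the operator $M^{\otimes S}$ applies $M$ to the $i$th pair of qubits for each $i\in S$.

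Let $x_n\ge0$ be indexed by an infinite set of integers. We call it *large* if $x_n\ge e^{-o(n)}$, and *negligible* if eventually $x_n\le e^{-cn}$ for some $c>0$. A sequence that is large along no subsequence is negligible.

**Definition 1.** The relative entropy of entanglement of a $k$-party pure state is $E_R(\psi)=\min_\sigma\left(-\langle\psi|\log\sigma|\psi\rangle\right)$, where $\sigma$ ranges over fully separable states. Its regularization is $E_R^\infty(\psi)=\lim_n \frac1nE_R(\psi^{\otimes n})\le E_R(\psi)$.

We use four known results.

**(F1) Lieb's theorem** [11]. For Hermitian $K$, the map $X\mapsto\operatorname{Tr}\exp(K+\log X)$ is concave on positive definite matrices.

**(F2) Permanent inequality** [17, Cor. 1.14]. A nonnegative $k\times k$ matrix $A$ with rows $A_j$ satisfies $\operatorname{perm}A\le\prod_j\|A_j\|_q$, where $q=k\log k/\log k!$.

**(F3) Two-constants theorem** [18], in the following form. Let $\Omega\subset\mathbb C$ be bounded, open and convex, and let $h_n$ be polynomials with $\sup_\Omega|h_n|\le e^{o(n)}$. If $|h_n(z_0)|$ is large at a fixed $z_0\in\Omega$, then $\max_\Gamma|h_n|$ is large for every fixed closed segment $\Gamma\subset\Omega$ of positive length.

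**(F4) Operator geometric mean** [19]. For $0<\theta<1$, let $A\#_\theta B=A^{1/2}(A^{-1/2}BA^{-1/2})^\theta A^{1/2}$, extended to positive semidefinite matrices by decreasing limits. It is monotone in each argument, and $\sum_iA_i\#_\theta B_i\le(\sum_iA_i)\#_\theta(\sum_iB_i)$.

## III. Interactive Purity Distillation

Let $k$ parties share $n$ copies of a $k$-qubit pure state $\psi$, so that each party holds one copy of $\mathcal H$.

**Definition 2.** An $(n,\iota,\kappa)$ protocol consists of

1. local ancillas in pure states, of total dimension $\iota$;
2. a finite sequence of steps, in each of which one party applies a local unitary or sends a subsystem to another party through a completely dephasing channel;
3. an output subsystem at each party, of total dimension $\kappa$.

Its fidelity is $F=\langle0\cdots0|\xi|0\cdots0\rangle$, where $\xi$ is the final joint state of the outputs.

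**Definition 3.** A rate $P$ is achievable if there are protocols with $F\to1$ and $\liminf_n\frac1n\log(\kappa/\iota)\ge P$. The deficit is
$$\Delta(\psi)=k\log2-\sup\{P:P\text{ is achievable}\}.$$

The ancillas, the messages and the number of rounds may grow arbitrarily with $n$. The protocols of [4], [5], [7] are special cases. So is a protocol of [3] applied to many blocks and followed by local purity concentration. Hence the single-copy and regularized deficits of [3] are both at least $\Delta(\psi)$.

**Definition 4.** For $1\le m\le k-1$, the Dicke state $D_{k,m}$ is the uniform superposition of the $k$-bit strings of weight $m$. Put
$$p=\frac mk,\qquad E_{k,m}=-\log\left[\binom km p^m(1-p)^{k-m}\right].$$

It is known that $E_R(D_{k,m})=E_R^\infty(D_{k,m})=E_{k,m}$ [20], [21]. The separation needs only the upper bound. For that, average the product state $(\sqrt{1-p}\,|0\rangle+e^{i\vartheta}\sqrt p\,|1\rangle)^{\otimes k}$ over $\vartheta$. The resulting separable state has $D_{k,m}$ as an eigenvector with eigenvalue $e^{-E_{k,m}}$.

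**Theorem 1.** *Let $k\ge3$ and $1\le m\le k-1$. There are $\delta>0$ and $n_0$, depending only on $k$ and $m$, such that every $(n,\iota,\kappa)$ protocol for $D_{k,m}$ with $n\ge n_0$ satisfies*
$$F\le\frac{\iota}{\kappa}\,2^{kn}e^{-n(E_{k,m}+\delta)}+e^{-\delta n}.$$
*In particular, $\Delta(D_{k,m})\ge E_R(D_{k,m})+\delta$.*

*Proof.* See Section IV. ∎

The second theorem concerns generalized GHZ states of the type studied in [22].

**Theorem 2.** *Let $\epsilon=\sqrt{(\log k)/k}$ and $\alpha_\pm=\cos\epsilon\,|0\rangle\pm\sin\epsilon\,|1\rangle$. Let $\psi_k$ be the unit vector proportional to $\alpha_+^{\otimes k}+\alpha_-^{\otimes k}$. Then $E_R(\psi_k)\le\log2$, and as $k\to\infty$,*
$$(\log2-o(1))\,\frac{\log k}{\log\log k}\le\Delta(\psi_k)\le\log(k+1).$$

*Proof.* See Section V. ∎

**Corollary 1.** *There is $\delta>0$ such that the following hold for $W=D_{3,1}$.*

1. *In the three-party problem of [7], the distillable purity of $W$ is at most $\log(32/9)-\delta$, whatever the link rates.*
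2. *Consider LOCC tests, with finitely many rounds and outcomes, that accept $W^{\otimes n}$ with probability bounded away from zero. Their probability of accepting the maximally mixed state decays with exponent at most $\log(32/9)-\delta$.*

*Proof.* We have $E_{3,1}=\log(9/4)$, so the first claim is a case of Theorem 1. An LOCC test $T$ has a tree as in Lemma 1 below, and it accepts the maximally mixed state with probability $8^{-n}\operatorname{Tr}T$. The second claim therefore follows from (7). ∎

For two parties, by contrast, the optimal exponent in this testing problem is the logarithm of the total dimension minus $E_R$ [23].

**Remark 1.** We do not obtain a numerical value of $\delta$, and the exact value of $\Delta(W)$ remains open.

## IV. Proof of Theorem 1

We first describe a protocol by a tree and construct a potential on it. These two steps are used again in Section V. We then show that the potential is large on every product vector whose overlap with $D_{k,m}^{\otimes n}$ is nearly optimal, and finally we bound the fidelity.

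### A. The Tree of a Protocol

A *local tree* is a finite rooted tree whose nodes carry tuples $(a_1,\dots,a_k)$ of nonzero positive semidefinite operators on $\mathcal H$. Each internal node has an active party $j$. The $j$th operators of its children sum to its own $a_j$, and the other operators are unchanged.

**Lemma 1.** *Every $(n,\iota,\kappa)$ protocol has a local tree with root $(I,\dots,I)$ and a set $\mathcal L$ of leaves, carrying rank-one operators, with the following property. Write the tensor product of the operators at $l\in\mathcal L$ as $w_l[\phi^l]$, where $\phi^l=\phi_1^l\otimes\cdots\otimes\phi_k^l$ is a product of unit vectors. Then $T=\sum_{l\in\mathcal L}w_l[\phi^l]$ satisfies*
$$0\le T\le I,\qquad\langle\psi^{\otimes n}|T|\psi^{\otimes n}\rangle=F,\qquad\operatorname{Tr}T\le2^{kn}\iota/\kappa.\tag{1}$$

*Proof.* See Appendix A-A. The trace bound follows [2]. ∎

### B. A Potential for Local Trees

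**Lemma 2.** *Let $\Phi$ be a linear map from operators on $\mathcal H$ to matrices, such that $\Phi(a)>0$ for every nonzero $a\ge0$. Let $K$ be Hermitian and put*
$$V(a_1,\dots,a_k)=\operatorname{Tr}\exp\Big(K+\sum_{j=1}^k\log\Phi(a_j)\Big).$$
*In every local tree, the sum of $V$ over the leaves is at most its value at the root.*

*Proof.* In each argument, $V$ is homogeneous of degree one, and it is concave by (F1). It is therefore superadditive in each argument. So the sum over the children of a node is at most the value at that node. Induction on the tree completes the proof. ∎

Write $V(\phi)=V([\phi_1],\dots,[\phi_k])$. For the tree of Lemma 1 we obtain
$$\sum_{l\in\mathcal L}w_lV(\phi^l)\le V(I,\dots,I).\tag{2}$$

In the rest of this section $K=0$ and $\Phi$ is the noise map
$$\mathcal N_t(a)=\sum_{U\subseteq\{1,\dots,n\}}t^{|U|}\,I_U\otimes\operatorname{Tr}_Ua,\qquad0<t<1.$$
This is the $n$th tensor power of the qubit map $a\mapsto a+t(\operatorname{Tr}a)I$. For $a\ge0$ it is increasing in $t$, and
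$$\mathcal N_t(a)\ge t^n(\operatorname{Tr}a)I,\qquad\operatorname{Tr}\mathcal N_t(a)=(1+2t)^n\operatorname{Tr}a,\qquad\mathcal N_s\mathcal N_t=\mathcal N_{s+t+2st}.\tag{3}$$
Since $\mathcal N_t(I)=(1+2t)^nI$, inequality (2) becomes
$$\sum_{l\in\mathcal L}w_lV(\phi^l)\le2^n(1+2t)^{kn}.\tag{4}$$
For small $t$, the right side is close in exponent to the dimension held by a single party.

### C. Product Vectors with Nearly Optimal Overlap

Write $E=E_{k,m}$ and define the multilinear form
$$\Lambda(\phi_1,\dots,\phi_k)=e^{nE/2}\,\langle D_{k,m}^{\otimes n}|\phi_1\otimes\cdots\otimes\phi_k\rangle.$$
Let $\mu$ be uniform on the $k$-bit strings of weight $m$. Each of its marginals is the Bernoulli$(p)$ law $\lambda$. Draw $n$ independent samples from $\mu$, and let $x_j\in\{0,1\}^n$ collect their $j$th bits. With $f_j(x)=\langle x|\phi_j\rangle/\sqrt{\lambda^{\otimes n}(x)}$, we have
$$\Lambda(\phi_1,\dots,\phi_k)=\mathbb E\prod_jf_j(x_j),\qquad\mathbb E|f_j(x_j)|^2=\|\phi_j\|^2.$$

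**Lemma 3.** *There is $r>1$, depending only on $k\ge3$, such that $\mathbb E\prod_j|f_j(x_j)|^r\le1$ whenever all $\|\phi_j\|\le1$. In particular, $|\Lambda|\le1$ for such vectors.*

*Proof.* See Appendix A-B. ∎

In the next two statements, all vectors and sets are sequences indexed by an infinite set of values of $n$. The first says that nearly optimal vectors agree in pairs.

**Proposition 1.** *Suppose that $\|\phi_j\|\le1$ for all $j$ and that $|\Lambda(\phi_1,\dots,\phi_k)|$ is large. Fix $j\ge2$ and $t\in(0,1)$. For any sets $S\subseteq\{1,\dots,n\}$, the quantity*
$$\langle\phi_1\otimes\phi_j|(\mathsf{Sw}+tI)^{\otimes S}|\phi_1\otimes\phi_j\rangle=\sum_{U\subseteq S}t^{|U|}\operatorname{Tr}\big[(\phi_1)_{S\setminus U}\,(\phi_j)_{S\setminus U}\big]\tag{5}$$
*is large.*

*Proof.* See Appendix B-A. ∎

The second produces one state that is compatible with all $k$ vectors at once.

**Proposition 2.** *Suppose that $\phi_1,\dots,\phi_k$ are unit vectors and that $|\Lambda(\phi_1,\dots,\phi_k)|$ is large. Then there are density operators $\omega$ on $\mathcal H$ such that, for every $j$ and every fixed $t\in(0,1)$,*
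$$\operatorname{Tr}\big[\omega\log\mathcal N_t([\phi_j])\big]\ge-o(n).$$

*Proof.* See Appendix B-B. ∎

Every Hermitian $X$ satisfies $\operatorname{Tr}e^X\ge e^{\operatorname{Tr}\omega X}$. So for unit vectors, $V(\phi)$ is large whenever $|\Lambda(\phi)|$ is.

### D. Analysis of the Fidelity

**Step 1: $E>\log2$.** The binomial$(k,p)$ law gives probability $e^{-E}$ to $m$. The probabilities of $m+1$ and $m-1$ are $\frac m{m+1}$ and $\frac{k-m}{k-m+1}$ times this value. For $k\ge3$ these two factors sum to at least $7/6$, so $e^{-E}\le6/13<1/2$. We may therefore fix $t\in(0,1)$ and $\eta>0$ with
$$\log2+k\log(1+2t)+2\eta\le E.$$

**Step 2: A uniform threshold.** There are $\delta\in(0,\eta]$ and $n_0$ such that, for all $n\ge n_0$ and all products $\phi$ of unit vectors,
$$|\Lambda(\phi)|^2\ge e^{-\delta n}\quad\Longrightarrow\quad V(\phi)\ge e^{-\eta n}.\tag{6}$$
Otherwise there would be $n_1<n_2<\cdots$ and product vectors with $|\Lambda|^2\ge e^{-n_i/i}$ and $V<e^{-\eta n_i}$. This contradicts Proposition 2.

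**Step 3: Summing over the leaves.** By (4) and (6), the leaves with $|\Lambda|^2\ge e^{-\delta n}$ have total weight at most $e^{\eta n}2^n(1+2t)^{kn}\le e^{n(E-\eta)}$. On these leaves we use $|\Lambda|\le1$. This gives
$$F=e^{-nE}\sum_{l\in\mathcal L}w_l|\Lambda(\phi^l)|^2\le e^{-n(E+\delta)}\operatorname{Tr}T+e^{-\eta n}.\tag{7}$$
Theorem 1 now follows from (1). ∎

## V. Proof of Theorem 2

### A. The Two Upper Bounds

Put $c=\langle\alpha_+|\alpha_-\rangle=\cos2\epsilon>0$, so that $\psi_k=(\alpha_+^{\otimes k}+\alpha_-^{\otimes k})/\sqrt{2+2c^k}$. This is an eigenvector of the separable state $\frac12([\alpha_+]^{\otimes k}+[\alpha_-]^{\otimes k})$, with eigenvalue $(1+c^k)/2$. Hence $E_R(\psi_k)\le\log2$.

To bound the deficit from above, borrow a register of dimension $k+1$ in the state $|0\rangle$. Pass it from party to party through dephasing channels. On the register and its own qubit, party $j$ applies a unitary with
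$$|0\rangle\alpha_+\mapsto|0\rangle|0\rangle,\qquad|0\rangle\alpha_+^\perp\mapsto|j\rangle|0\rangle,\qquad|i\rangle\alpha_-\mapsto|i\rangle|0\rangle\quad(0<i<j).$$
Once the register is nonzero, all remaining qubits are exactly in the state $\alpha_-$. All $k$ qubits therefore end in $|0\rangle$, and $\Delta(\psi_k)\le\log(k+1)$.

### B. Overlap with a Product Vector

For $z\in\{+,-\}^n$ let $\alpha_z=\bigotimes_i\alpha_{z_i}$. For a product $\phi$ of unit vectors, put
$$G(\phi)=\max_z\prod_j|\langle\alpha_z|\phi_j\rangle|^2.$$

**Lemma 4.** *For every $s\in(0,1)$,*
$$|\langle\psi_k^{\otimes n}|\phi\rangle|^2\le2^{-n}\big(1+e^{-sk\epsilon^2/2}\big)^{2n}\,G(\phi)^{1-s}.$$

*Proof.* See Appendix A-C. ∎

### C. Choice of the Potential

We now take the common space to be $\mathrm{Sym}^M(\mathbb C^2)^{\otimes n}$, for an integer $M\ge1$. Put $\tau=1/(M+1)$. For a qubit operator $a$ and $t\ge0$, define an operator on $\mathrm{Sym}^M(\mathbb C^2)$ by
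$$\Phi_t(a)=\tau\Big(\sum_{i=1}^Ma^{(i)}+\langle0|a|0\rangle I\Big)+t\,\langle1|a|1\rangle I,$$
where $a^{(i)}$ acts on the $i$th tensor factor.

This map is completely positive, and $\Phi_t(I)=(1+t)I$. For $0<t\le\tau$, the map $\Phi_t-t\operatorname{Tr}(\cdot)I$ is also completely positive. Hence $\Phi_t^{\otimes n}(a)\ge t^n(\operatorname{Tr}a)I$ for $a\ge0$, and Lemma 2 applies. Let $\gamma_z=\bigotimes_i\alpha_{z_i}^{\otimes M}$.

**Lemma 5.** *Let $0<t_0<\tau<t_1$, and define $\theta\in(0,1)$ by $\tau=t_0^{1-\theta}t_1^\theta$. Let $\varphi\in\mathcal H$ be a unit vector supported on strings of weight at most $w$. Then for every $z$,*
$$(1-\theta)\,\langle\gamma_z|\log\Phi_{t_0}^{\otimes n}([\varphi])|\gamma_z\rangle\ge\log|\langle\alpha_z|\varphi\rangle|^2-\frac{n\tau^2}2-\theta t_1w.$$

*Proof.* See Appendix A-D. ∎

### D. Analysis of the Fidelity

Take $k$ large and fixed. Write $L=\log k$ and $\ell=\log L$, so that $\epsilon^2=L/k$. Set
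$$s=\frac{\sqrt\ell}L,\qquad M=\Big\lfloor\frac k{L\ell}\Big\rfloor,\qquad t_0=\frac1{k\ell},\qquad t_1=\frac1L,\qquad\beta=\sqrt\ell,\qquad w=2\epsilon^2n.$$
Then $t_0<\tau<t_1$, and as $k\to\infty$,
$$\theta=\frac{\log(\tau/t_0)}{\log(t_1/t_0)}=(1+o(1))\frac\ell L,\qquad\theta':=\frac1{1-\theta}-(1-s)=(1+o(1))\frac\ell L.$$
Consider any sequence of protocols with $F\to1$ as $n\to\infty$.

**Step 1: Restriction to low weight.** Each qubit of $\psi_k$ is found in $|1\rangle$ with probability $\sin^2\epsilon\,(1-c^{k-1})/(1+c^k)\le\epsilon^2$. Let $\Pi$ project $\mathcal H$ onto the strings of weight at most $w$. By the law of large numbers, $\|\Pi^{\otimes k}\psi_k^{\otimes n}-\psi_k^{\otimes n}\|\to0$.

In the tree of Lemma 1, replace every operator $a$ by $\Pi a\Pi$, and delete the nodes at which some operator becomes zero. The result is a local tree with root $(\Pi,\dots,\Pi)$. Its test $T'=\Pi^{\otimes k}T\Pi^{\otimes k}$ has $\operatorname{Tr}T'\le\operatorname{Tr}T$, and it accepts $\psi_k^{\otimes n}$ with probability $F'\to1$. From now on, $w_l$ and $\phi^l$ refer to this tree.

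**Step 2: Applying the potential.** Use Lemma 2 with $\Phi=\Phi_{t_0}^{\otimes n}$ and $K=-\beta N$, where $N$ counts the ones in the common space. On each factor $\mathrm{Sym}^M(\mathbb C^2)$, this count has simple eigenvalues $0,\dots,M$. Since $\Phi(\Pi)\le(1+t_0)^nI$,
$$V(\Pi,\dots,\Pi)\le(1-e^{-\beta})^{-n}e^{kt_0n}.$$
At a leaf, take the $z$ that attains $G(\phi^l)$. We use $\operatorname{Tr}e^X\ge e^{\langle\gamma_z|X|\gamma_z\rangle}$, the bound $\langle\gamma_z|N|\gamma_z\rangle\le nM\epsilon^2$, and Lemma 5 for each party. This gives
$$\log V(\phi^l)\ge\frac{\log G(\phi^l)}{1-\theta}-n\left(\beta M\epsilon^2+\frac{k\tau^2/2+2\theta}{1-\theta}\right).$$
Each of $e^{-\beta}$, $kt_0$, $\beta M\epsilon^2$, $k\tau^2$, $\theta$ and $e^{-sk\epsilon^2/2}$ tends to zero as $k\to\infty$. By Lemmas 2 and 4, there are therefore positive numbers $\eta_k\to0$, independent of $n$ and of the protocol, such that
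$$\sum_lw_l\,G(\phi^l)^{1/(1-\theta)}\le e^{\eta_kn},\qquad|\langle\psi_k^{\otimes n}|\phi^l\rangle|^2\le2^{-n}e^{\eta_kn}\,G(\phi^l)^{1-s}.\tag{8}$$

**Step 3: Summing over the leaves.** Put $R=(\log2-3\eta_k)/\theta'$, which is positive for large $k$. If $G\ge e^{-Rn}$, then $G^{1-s}\le e^{\theta'Rn}G^{1/(1-\theta)}$. By (8), such leaves contribute at most
$$2^{-n}e^{(2\eta_k+\theta'R)n}=e^{-\eta_kn}$$
to $F'$. Every other leaf has squared overlap at most $e^{-(1-s)Rn}$. Therefore
$$F'\le e^{-\eta_kn}+e^{-(1-s)Rn}\,2^{kn}\iota/\kappa.$$
Letting $n\to\infty$ gives $\Delta(\psi_k)\ge(1-s)R=(\log2-o(1))L/\ell$. ∎

## Appendix A: Proof of Lemmas

### A. Proof of Lemma 1

Regard each use of a dephasing channel as a measurement, and record its outcome. At the end, let each party measure whether its output is $|0\rangle$.

Given the record so far, the Kraus operator is a product $\bigotimes_jK_j$, where $K_j$ maps $\mathcal H$ to the current system of party $j$. Label the corresponding node by $a_j=K_j^\dagger K_j$. A local unitary leaves the label unchanged. Sending the symbol $x$ replaces the sender's $K_j$ by $\langle x|K_j$ and the receiver's $K_{j'}$ by $K_{j'}\otimes|x\rangle$. Only the sender's operator changes, and its new values sum over $x$ to the old one. The final measurements behave in the same way.

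Delete the nodes that have a zero operator. Then split each final $a_j$ into rank-one terms, one party at a time. Let $\mathcal L$ consist of the leaves at which every output was $|0\rangle$.

Let $\mathcal E$ be the channel of the protocol and $|0_{\rm anc}\rangle$ the initial state of the ancillas. Then
$$T=\langle0_{\rm anc}|\,\mathcal E^\dagger\big([0\cdots0]\otimes I\big)\,|0_{\rm anc}\rangle,$$
which gives the first two claims of (1). The channel $\mathcal E$ is unital on a space of dimension $2^{kn}\iota$, so $\mathcal E^\dagger$ preserves the trace. Hence $\operatorname{Tr}T\le\operatorname{Tr}([0\cdots0]\otimes I)=2^{kn}\iota/\kappa$. ∎

### B. Proof of Lemma 3

For $k\ge3$ we have $(k!)^2>k^k$, so the exponent $q$ in (F2) is less than $2$. Given functions $g_j:\{0,1\}\to[0,\infty)$, apply (F2) to the matrix $A_{ji}=g_j(\mathbf 1\{i\le m\})$. Its permanent is $k!\,\mathbb E_\mu\prod_jg_j$. Its $j$th row has norm $k^{1/q}\|g_j\|_{L^q(\lambda)}$, and $k^{k/q}=k!$. Thus
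$$\mathbb E_\mu\prod_jg_j\le\prod_j\|g_j\|_{L^q(\lambda)}.$$
Integrating one coordinate at a time extends this inequality to $\mu^{\otimes n}$ and $\lambda^{\otimes n}$. Now take $r=2/q$ and $g_j=|f_j|^r$. ∎

### C. Proof of Lemma 4

Let $\rho_1,\dots,\rho_k$ be qubit states with average $\bar\rho$. The inequality of arithmetic and geometric means gives
$$\prod_j\langle\alpha_\pm|\rho_j|\alpha_\pm\rangle\le\langle\alpha_\pm|\bar\rho|\alpha_\pm\rangle^k.$$
The two numbers $\langle\alpha_\pm|\bar\rho|\alpha_\pm\rangle$ sum to at most $2\cos^2\epsilon$, so one of them is at most $\cos^2\epsilon\le e^{-\epsilon^2}$. By homogeneity, this proves the case $n=1$ of
$$\sum_z\prod_j\langle\alpha_z|a_j|\alpha_z\rangle^{s/2}\le\big(1+e^{-sk\epsilon^2/2}\big)^n\prod_j(\operatorname{Tr}a_j)^{s/2}\qquad(a_j\ge0).$$
The general case follows by summing over $z_n,z_{n-1},\dots$ in turn. Finally,
$$|\langle\psi_k^{\otimes n}|\phi\rangle|\le2^{-n/2}\sum_z\prod_j|\langle\alpha_z|\phi_j\rangle|\le2^{-n/2}\,G(\phi)^{(1-s)/2}\sum_z\prod_j|\langle\alpha_z|\phi_j\rangle|^s.$$
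Apply the previous inequality with $a_j=[\phi_j]$, and square. ∎

### D. Proof of Lemma 5

Write $X_t=\Phi_t^{\otimes n}([\varphi])$. We first treat $t=\tau$ and then interpolate down to $t_0$.

**Step 1: The value $t=\tau$.** Let $d\alpha$ be the uniform probability measure on qubit unit vectors. The projector onto $\mathrm{Sym}^M(\mathbb C^2)$ is $Q_M=(M+1)\int[\alpha]^{\otimes M}d\alpha$, and
$$Q_{M+1}=\frac1{M+1}\Big(I+\sum_{i\le M}\mathsf{Sw}_{i,M+1}\Big)(Q_M\otimes I).$$
Multiply by $a^{(M+1)}$ and trace out the last qubit. This gives a known identity (see [24]):
$$\Phi_\tau(a)=(1+\tau)\int\langle\alpha|a|\alpha\rangle\,(M+1)[\alpha]^{\otimes M}\,d\alpha.$$
The operators $(M+1)[\alpha]^{\otimes M}d\alpha$ form a POVM on $\mathrm{Sym}^M(\mathbb C^2)$. The operator Jensen inequality for the logarithm therefore yields
$$\langle\gamma_z|\log X_\tau|\gamma_z\rangle\ge n\log(1+\tau)+\mathbb E\log|\langle\alpha^1\otimes\cdots\otimes\alpha^n|\varphi\rangle|^2,$$
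where the $\alpha^i$ are independent with densities $(M+1)|\langle\alpha^i|\alpha_{z_i}\rangle|^{2M}$.

Up to a phase, $\alpha^i=\sqrt{u_i}\,\alpha_{z_i}+\zeta_i\sqrt{1-u_i}\,\alpha_{z_i}^\perp$. Here $\zeta_i$ is uniform on the unit circle, and $u_i$ is independent of it with density $(M+1)u^M$ on $[0,1]$. In particular, $\mathbb E\log u_i=-\tau$.

The inner product is a polynomial in the $\bar\zeta_i$ with constant term $\langle\alpha_z|\varphi\rangle\prod_i\sqrt{u_i}$. By subharmonicity in each variable, the mean of its log-modulus over the $\zeta_i$ is at least the log-modulus of that term. Since $\log(1+\tau)-\tau\ge-\tau^2/2$,
$$\langle\gamma_z|\log X_\tau|\gamma_z\rangle\ge\log|\langle\alpha_z|\varphi\rangle|^2-n\tau^2/2.\tag{9}$$

**Step 2: Interpolation.** Let $\varphi^U$ be the vector obtained by contracting the qubits of $\varphi$ in $U$ with $\langle1\cdots1|$. Then
$$X_t=\sum_Ut^{|U|}Y_U,\qquad Y_U=I_U\otimes\Phi_0^{\otimes U^c}([\varphi^U]).$$
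The map $\Phi_0$ is unital and completely positive, so $0\le Y_U\le\|\varphi^U\|^2I$. Consequently
$$\|X_{t_1}\|\le\sum_x(1+t_1)^{|x|}\,|\langle x|\varphi\rangle|^2\le e^{t_1w}.$$
By (F4),
$$X_\tau=\sum_U\big(t_0^{|U|}Y_U\big)\#_\theta\big(t_1^{|U|}Y_U\big)\le X_{t_0}\#_\theta X_{t_1}\le e^{\theta t_1w}X_{t_0}^{1-\theta}.$$
Take logarithms, using operator monotonicity, and combine the result with (9). ∎

## Appendix B: Proof of Propositions

### A. Proof of Proposition 1

By symmetry, take $j=2$. Put $u=p(1-p)$.

**Step 1: Removing the other parties.** Draw $x_1,\dots,x_k$ as in Section IV-C. Independently mark each $i\in S$ at which $x_1$ and $x_2$ differ, with probability $(k-1)/(2k)$. The two bits differ with probability $2uk/(k-1)$. So the marked set $J$ contains each $i\in S$ independently with probability $u$.

Let $y,y'$ be the restrictions of $x_1,x_2$ to $J^c$. Their restrictions to $J$ are a string $b$ and its complement $\bar b$. Because $\mu$ is exchangeable, $b$ is uniform given $(J,y,y',x_3,\dots,x_k)$. Define
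$$Z=|\mathbb E_bf_1(y,b)f_2(y',\bar b)|^2,\qquad m_1=\mathbb E_b|f_1(y,b)|^2,\qquad m_2=\mathbb E_b|f_2(y',\bar b)|^2.$$
For $B\ge1$, let $\tilde Z=Z\,\mathbf 1\{m_1\le B\}\,\mathbf 1\{m_2\le B\}$.

Each of $m_1,m_2,|f_3|^2,\dots,|f_k|^2$ has mean at most one. So the probability that any of them exceeds $B$ is at most $k/B$. On that event use Hölder's inequality and Lemma 3. On its complement, average over $b$ first. This gives
$$|\Lambda|\le(k/B)^{1-1/r}+B^{(k-2)/2}\,(\mathbb E\tilde Z)^{1/2}.$$
Choose $B$ so that the first term equals $|\Lambda|/2$. Then $B=e^{o(n)}$, and $\mathbb E\tilde Z$ is large.

**Step 2: Changing the law on unmarked coordinates.** Given $J$, the pairs $(y_i,y_i')$ are independent. Call their laws $\nu_i$. Each $\nu_i$ gives positive probability to $01$ and to $10$. Since $k\ge3$, it also gives positive probability to $00$ or to $11$. Its correlation coefficient therefore lies in $(-1,1)$. Both of its marginals have mean $p$ if $i\notin S$, and mean $(p-u/2)/(1-u)$ if $i\in S\setminus J$.

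Define target laws with the same marginals and with full support. For $i\notin S$, take $\nu_i^*=\lambda\otimes\lambda$. For $i\in S\setminus J$, take
$$\nu_i^*(00)=\frac{(1-p)^2}{1-u},\qquad\nu_i^*(11)=\frac{p^2}{1-u},\qquad\nu_i^*(01)=\nu_i^*(10)=\frac{u/2}{1-u}.$$
For complex $z$, put $\nu_i^z=(1-z)\nu_i+z\nu_i^*$ and
$$h(z)=\mathbb E_J\sum_{y,y'}\tilde Z(J,y,y')\prod_{i\notin J}\nu_i^z(y_i,y_i').$$

Let $\chi_i$ be the $i$th bit, standardized under its marginal. Relative to the product of its marginals, $\nu_i^z$ has density $1+\varrho_i(z)\chi_i(y_i)\chi_i(y_i')$. The function $\varrho_i$ is affine, and $|\varrho_i|<1$ on $[0,1]$. There are only two types of coordinate. Hence $|\varrho_i|<1$ on a bounded convex open set $\Omega\supset[0,1]$ that does not depend on $n$.

For fixed $J$ we can write $\tilde Z=\operatorname{Tr}[A(y)A'(y')]$. Here $A(y)$ and $A'(y')$ are the outer products of the functions $b\mapsto\overline{f_1(y,b)}$ and $b\mapsto f_2(y',\bar b)$ with themselves, in $L^2$ of the uniform measure, multiplied by their respective indicators. Their Hilbert–Schmidt norms are at most $B$. Expand $A$ and $A'$ in the orthonormal basis $\prod_{i\in U}\chi_i$. The Cauchy–Schwarz inequality and Parseval's identity then give, for $z\in\Omega$,
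$$|h(z)|=\Big|\mathbb E_J\sum_{U\subseteq J^c}\operatorname{Tr}[\hat A(U)\hat A'(U)]\prod_{i\in U}\varrho_i(z)\Big|\le B^2.$$

The value $h(0)=\mathbb E\tilde Z$ is large. By (F3), the maximum of $h$ on $[1-\varepsilon,1]$ is large for every fixed $\varepsilon\in(0,1)$. On that segment $0\le\nu_i^z\le(1+C\varepsilon)\nu_i^*$, where $C$ depends only on $p$. Thus $h(1)\ge(1+C\varepsilon)^{-n}e^{-o(n)}$ for every $\varepsilon$, and so $h(1)$ is large.

**Step 3: Identifying the swap.** Replace $\tilde Z$ by the larger quantity $Z$ in $h(1)$. The result is the expectation, in the vector $\phi_1\otimes\phi_2$, of a tensor product of two-qubit operators. For $i\notin S$ the factor is $I$. For $i\in S$, the unmarked and marked cases add up to
$$\operatorname{diag}\big(1,\tfrac12,\tfrac12,1\big)+\tfrac14\big(|01\rangle+|10\rangle\big)\big(\langle01|+\langle10|\big)=P_++\tfrac12P_-.$$
Hence the polynomial
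$$g(z)=\langle\phi_1\otimes\phi_2|(P_++zP_-)^{\otimes S}|\phi_1\otimes\phi_2\rangle$$
is large at $z=1/2$. It is bounded by one on the unit disc. By (F3), its maximum modulus on $[-1+t,-1+2t]$ is large.

On this segment, $P_++zP_-=\frac{1-z}2\mathsf{Sw}+\frac{1+z}2I$ has coefficients in $[0,1]$ and $[0,t]$ respectively. Every trace in (5) is nonnegative. Therefore (5) is at least $|g(z)|$ throughout the segment, and it is large. ∎

### B. Proof of Proposition 2

Define $v\in\mathcal H$ by $\langle v|a\rangle=\Lambda(a,\phi_2,\dots,\phi_k)$. Then $\|v\|\le1$ by Lemma 3, and $|\langle v|\phi_1\rangle|$ is large.

If $a$ is an orthogonal projection of $v$, then $\Lambda(a,\phi_2,\dots,\phi_k)=\|a\|^2$. Applying Proposition 1 along subsequences gives the following statement.

> $(\ast)$ Let $a$ be an orthogonal projection of $v$. If (5), with $a$ in place of $\phi_1$, is negligible for some $j\ge2$, some fixed $t$ and some sets $S$, then $\|a\|$ is negligible.

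**Step 1: Construction of $\omega$.** We claim that
$$\|P_+^{\otimes n}(\phi_1\otimes v)\|^2=2^{-n}\sum_S\operatorname{Tr}\big[(\phi_1)_S\,v_S\big]\tag{10}$$
is large. Let $S$ minimize the summand, and fix $\varepsilon\in(0,1)$. Let $\Pi$ be the spectral projector of $v_S$ for the eigenvalues that are at least $e^{-\varepsilon n}$. Its rank is at most $e^{\varepsilon n}$.

The vector $a=(I-\Pi)v$ has $\|a_S\|\le e^{-\varepsilon n}$, and hence $\|a_{S\setminus U}\|\le2^{|U|}e^{-\varepsilon n}$. With $a$ in place of $\phi_1$, expression (5) is thus at most $(1+2t)^ne^{-\varepsilon n}$. This is negligible for $t=\varepsilon/4$. By $(\ast)$, $\|a\|$ is negligible, so $|\langle v|\Pi|\phi_1\rangle|$ is large.

Write $v$ and $\phi_1$ as matrices $Y$ and $X$, with rows indexed by the strings on $S$. The matrix $Y^\dagger\Pi X$ has rank at most $e^{\varepsilon n}$, and $\Pi v_S\Pi\le v_S$. Therefore
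$$|\langle v|\Pi|\phi_1\rangle|^2=|\operatorname{Tr}Y^\dagger\Pi X|^2\le e^{\varepsilon n}\|Y^\dagger\Pi X\|_2^2\le e^{\varepsilon n}\operatorname{Tr}\big[v_S\,(\phi_1)_S\big].$$
Since $\varepsilon$ is arbitrary, the claim follows.

Normalize the vector $P_+^{\otimes n}(\phi_1\otimes v)$. It is invariant under exchanging the two copies of $\mathcal H$, so its two marginals coincide. Let $\omega$ be this common marginal.

Say that a sequence of projectors $R$ *avoids* a sequence of vectors $a$ if $\operatorname{Tr}[R\,\mathcal N_t([a])]$ is negligible for some fixed $t\in(0,1)$.

**Step 2: If $R$ avoids $\phi_1$ or $v$, then $\operatorname{Tr}R\omega\to0$.** Suppose that $R$ avoids $\phi_1$, with parameter $t$. The other case is the same, with $R$ acting on the second copy of $\mathcal H$. Put
$$g(\zeta)=\big\|(R\otimes I)\big(I+(\zeta-1)P_-\big)^{\otimes n}(\phi_1\otimes v)\big\|^2.$$
The function $\log g$ is subharmonic, and $g\le1$ on the unit circle. Expanding the tensor power and applying the Cauchy–Schwarz inequality gives
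$$g(\zeta)\le\Big(1+\frac{2|\zeta-1|^2}t\Big)^n\sum_U\Big(\frac t2\Big)^{|U|}\big\|(R\otimes I)P_-^{\otimes U}(\phi_1\otimes v)\big\|^2.$$
On the qubits where it acts, $P_-^{\otimes U}$ is a projector of rank one. Hence
$$P_-^{\otimes U}\big([\phi_1]\otimes[v]\big)P_-^{\otimes U}\le\big(I_U\otimes\operatorname{Tr}_U[\phi_1]\big)\otimes\big(I_U\otimes\operatorname{Tr}_U[v]\big).$$
The second factor on the right has trace at most $2^{|U|}$. It follows that
$$g(\zeta)\le\big(1+2|\zeta-1|^2/t\big)^n\operatorname{Tr}\big[R\,\mathcal N_t([\phi_1])\big].$$
So $g$ is uniformly negligible on a fixed arc of the unit circle around $\zeta=1$. By the sub-mean-value inequality for $\log g$, the value $g(0)$ is negligible. Finally, $\operatorname{Tr}R\omega$ equals $g(0)$ divided by the large quantity (10).

**Step 3: If $R$ avoids $\phi_j$ for some $j\ge2$, then $R$ avoids $v$.** Suppose that $\operatorname{Tr}[R\,\mathcal N_t([\phi_j])]\le e^{-cn}$ eventually. Let $Q$ be the spectral projector of $\mathcal N_{t/2}([\phi_j])$ for the eigenvalues that are at least $e^{-cn/2}$. Put $a=(I-Q)v$. Then
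$$\langle a\otimes\phi_j|\big(\mathsf{Sw}+\tfrac t2I\big)^{\otimes n}|a\otimes\phi_j\rangle=\langle a|\mathcal N_{t/2}([\phi_j])|a\rangle\le e^{-cn/2},$$
so $\|a\|$ is negligible by $(\ast)$. Moreover,
$$[v]\le2Q+2[a]\le2e^{cn/2}\mathcal N_{t/2}([\phi_j])+2[a].$$
For $s\le t/4$ we have $s+t/2+st\le t$. By (3),
$$\operatorname{Tr}\big[R\,\mathcal N_s([v])\big]\le2e^{-cn/2}+2(1+2s)^n\|a\|^2.$$
This is negligible for a sufficiently small fixed $s$.

**Step 4: Conclusion.** Fix $j$, $t\in(0,1)$ and $\varepsilon>0$. Let $R$ be the spectral projector of $\mathcal N_t([\phi_j])$ for the eigenvalues below $e^{-\varepsilon n}$. The operator $R(I_U\otimes\operatorname{Tr}_U[\phi_j])R$ has norm at most $t^{-|U|}e^{-\varepsilon n}$ and rank at most $4^{|U|}$. Therefore
$$\operatorname{Tr}\big[R\,\mathcal N_s([\phi_j])\big]\le(1+4s/t)^ne^{-\varepsilon n}.$$
Taking $s$ small shows that $R$ avoids $\phi_j$. By Steps 2 and 3, $\operatorname{Tr}R\omega\to0$. Since $\mathcal N_t([\phi_j])\ge t^nI$,
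$$\operatorname{Tr}\big[\omega\log\mathcal N_t([\phi_j])\big]\ge-\varepsilon n-n\log(1/t)\operatorname{Tr}R\omega=-\varepsilon n-o(n).$$
As $\varepsilon$ is arbitrary, the proposition follows. ∎
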